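# Minimum Distance and Spark of Array Codes: A Sharp Lower Bound and a Gap Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Xia bounded the spark of the parity-check matrix of an array code, with column weight $r$ and odd prime modulus $q$, from below by $2r$ and by the binary minimum distance $d$. Small cases suggested to them that the second bound is the better one. We prove that $d\ge 2r$ for every array code, whereas the standard general bound is $r+1$. For $r\ge3$, we then show that every codeword of weight at most $(2+10^{-8})r$ lies on a conic. Hence either $d>(2+10^{-8})r$, or $d$ and the spark both equal twice the length of the shortest Möbius cycle containing the slopes of the code. This identifies all array codes with $d=2r$. We also prove that $d$ and the spark equal $2q-2$ whenever $299q/300\le r\le q-1$.**

## I. Introduction

Compressed sensing recovers a sparse real signal $\boldsymbol x$ from measurements $H\boldsymbol x$. All $k$-sparse signals are determined by their measurements exactly when $spark(H)>2k$, where the *spark* is the least number of columns of $H$ that are dependent over $\mathbb R$ [2].

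Liu and Xia [1] proposed the parity-check matrices of *array codes* [3], [4] as measurement matrices. Such a matrix $H$ is an $r\times q$ array of circulant permutation matrices, specified by an odd prime $q$ and a set $A\subseteq\mathbb F_q$ of $r$ *slopes*. If $d$ is the minimum distance of the binary code defined by $H$, their two lower bounds read
$$spark(H)\ge 2r,\qquad spark(H)\ge d. \tag{1}$$
They noted in [1, Remark 5] that the second bound looks better in the tabulated cases, but that bounds on $d$ are hard to obtain for large $r$ and $q$.

For slopes $0,1,\dots,r-1$, the distance has been studied in detail for $r\le5$ [5], [6], and there are upper bounds and computed values for $r\le7$ [7]. To our knowledge, the best lower bound available for all parameters is $r+1$, rounded up to an even number. Over a prime alphabet $\mathbb F_\ell$, the counting argument of Bagchi and Inamdar [8] gives $2r-2(r-1)/\ell$.

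More is known about real null vectors. Those with entries $\pm1$ and weight $2r$ are described by a theorem of Blokhuis, Korchmáros and Mazzocca [9]. Alpers [10] recently proved a quadratic support bound for complex functions on $\mathbb Z^2$ with vanishing line sums. It gives a much larger spark for fixed integer slopes when $q$ is very large, but it does not cover binary codewords or smaller primes.

In this paper, we first prove that $d\ge2r$ for all $A$ and $q$. The same bound holds over every alphabet $\mathbb Z/\ell$ with $q\nmid\ell$. Our main result is the following alternative for $r\ge3$:
$$d=spark(H)=2\nu(A)\qquad\text{or}\qquad d>(2+10^{-8})r,$$
where $\nu(A)$ is a cycle length defined in Section II. Its proof rests on a bound for tangencies between many lines and one plane curve, together with Lewko's incidence theorem [11]. Finally, we find $d$ and the spark exactly for $299q/300\le r\le q-1$, and we apply the alternative to the two families of codes used in [1].

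## II. Array Codes

Let $q$ be an odd prime, $K$ an algebraic closure of $\mathbb F_q$, and $P$ the $q\times q$ cyclic shift matrix. For a set $A\subseteq\mathbb F_q$ of size $r$, put
$$H=H(A,q)=\big(P^{aj}\big)_{a\in A,\ 0\le j<q}.$$
The proper and improper array codes considered in [1] have slope sets
$$A_P=\{0,1,\dots,r-1\},\qquad A_I=\{0,1,2,4,\dots,2^{r-2}\},$$
where the listed elements are assumed distinct modulo $q$.

After reordering, the columns of $H$ are the points $u=(x_u,y_u)$ of $\mathbb F_q^2$. Its rows are the *check lines* $y+ax=\beta$, with $a\in A$ and $\beta\in\mathbb F_q$. A binary codeword is thus a set $S$ that meets every check line in an even number of points. Its weight $w=|S|$ is even. We write
$$z_u(t)=y_u+tx_u,$$
and say that $S$ *lies on a conic* if a nonzero polynomial of degree at most 2 vanishes on it.

For $r\ge3$, let $\nu(A)$ be the least length of a cycle containing $A$, among all Möbius transformations in $PGL_2(\mathbb F_q)$ acting on $\mathbb F_q\cup\{\infty\}$. A nonidentity transformation either has one fixed point and order $q$, or has two fixed points over $K$. In the latter case its order divides $q-1$ or $q+1$, according as these points are rational or conjugate. Every nontrivial cycle has length equal to the order. Therefore $r\le\nu(A)\le q$, with $\nu(A)\le q-1$ if $r<q$, and
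$$\nu(A)\ge q-1\quad\text{or}\quad \nu(A)\le (q+1)/2. \tag{2}$$

Lewko [11, Th. 1] proved that $w$ points and $m$ lines in $\mathbb F_q^2$ have at most
$$3(wm)^{2/3}+w+m+wm/q$$
incidences; see also Miao and Xie [12]. For a line $b$, put $k_b=|S\cap b|$. If $w\le3q$ and $\tau>0$, applying this bound to the lines with $k_b>4+\tau$ gives
$$E(\tau)\triangleq\sum_b(k_b-4-\tau)_+\le w+\max_{m\ge0}\big(3(wm)^{2/3}-\tau m\big)=w+\frac{4w^2}{\tau^2}. \tag{3}$$

## III. Minimum Distance and Spark of Array Codes

### A. A Sharp Lower Bound

*Theorem 1:* Let $\ell\ge2$ and $q\nmid\ell$. Let $f:\mathbb F_q^2\to\mathbb Z/\ell$ be nonzero, with zero sum on every check line. If $N_a$ check lines of slope $a$ meet its support $S$, then
$$\sum_{a\in A}\frac1{N_a}\le1. \tag{4}$$
In particular, $|S|\ge2r$, and so $d\ge2r$.

*Proof:* Represent the values of $f$ on $S$ by integers in $[1,\ell-1]$, and put $W=\sum_u f(u)/\ell\in\mathbb Z$. Since $q\nmid\ell$, the binomial series defines
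$$G=z^W\prod_{u\in S}\big(1-z_u(t)/z\big)^{f(u)/\ell}\in\mathbb F_q[t]((1/z)).$$
This is the unique $\ell$th root of $\prod_u(z-z_u(t))^{f(u)}$ with leading term $z^W$. The $z_u(t)$ are distinct, so $G$ is not a rational function of $z$ over $\mathbb F_q(t)$.

Let $\Lambda(\phi)$ be the coefficient of $z^{-1}$ in $\phi G$, and put
$$\Delta_m=\det\big(\Lambda(z^{i+j})\big)_{0\le i,j<m}\in\mathbb F_q[t].$$
Since $\deg\Lambda(z^i)\le W+1+i$, we have $\deg\Delta_m\le m^2+Wm$.

Fix $a\in A$ and put $\epsilon=t-a$. Let $Z=\prod_\beta(z-\beta)$, where $\beta$ runs over the $N_a$ distinct values $z_u(a)$. The check equations give positive integers $W_\beta$ such that
$$G=\prod_\beta(z-\beta)^{W_\beta}\prod_{u\in S}\Big(1-\frac{\epsilon x_u}{z-z_u(a)}\Big)^{f(u)/\ell}.$$
Thus $Z^kG$ is a polynomial in $z$ modulo $\epsilon^k$. It follows that $\epsilon^k$ divides $\Lambda(Z^k\phi)$ for every polynomial $\phi$.

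The polynomial $\phi_i=Z^{\lfloor i/N_a\rfloor}z^{\,i\bmod N_a}$ is monic of degree $i$. Hence $\Delta_m=\det(\Lambda(\phi_i\phi_j))$, which vanishes at $t=a$ to order at least
$$2\sum_{i<m}\lfloor i/N_a\rfloor=m^2/N_a-O(m).$$
If (4) failed, then $\Delta_m=0$ for all large $m$. By Kronecker's criterion, a series whose Hankel determinants eventually vanish is rational, a contradiction.

Finally, a check line that meets $S$ contains at least two of its points. So $N_a\le|S|/2$, and (4) gives $|S|\ge2r$. ■

*Remark 1:* The proof is a function field version of the Pólya–Bertrandias rationality argument. Dimitrov [13] applied such an argument to a square root in his proof of the Schinzel–Zassenhaus conjecture.

*Remark 2:* By Theorem 1, the second bound in (1) always implies the first for array codes. Odd characteristic is essential. If $V$ is a finite additive subgroup of a field of characteristic 2, then $\{(x,x^2):x\in V\}$ is a binary codeword of weight $r+1$ for the slopes $V\setminus\{0\}$.

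The matching upper bound comes from classical examples on conics; see [9, Sec. 5]. We write $\mu_N$ for the group of $N$th roots of unity in $K$.

*Lemma 1:* For $r\ge3$, we have $spark(H)\le2\nu(A)$.

*Proof:* Put $\nu=\nu(A)$. It suffices to find disjoint $\nu$-sets $S_+$ and $S_-$ that are matched by the lines of each check direction. If $\nu=q$, take two vertical lines. Otherwise the check directions lie in a cycle of length $\nu$ of a linear map with distinct eigenvalues.

If the eigenvalues lie in $\mathbb F_q$, the directions in the cycle have slopes $\theta\mu_\nu$ in an eigenbasis. Take $S_+=\mu_\nu\times\{0\}$ and $S_-=\{0\}\times(-\theta\mu_\nu)$.

If not, identify the plane with $\mathbb F_{q^2}$ so that the map is a multiplication. Label the direction of $v$ by $v^{q-1}\in\mu_{q+1}$. The cycle is then a coset $\theta\mu_\nu$. Choose $\omega\in\mu_{q+1}\setminus\mu_\nu$ and $\gamma\in\mathbb F_{q^2}$ with $\gamma^{q-1}=-\theta\omega$. For $\zeta,\zeta'\in\mu_\nu$, the direction of $\gamma\zeta-\gamma\omega\zeta'$ is $\theta/(\zeta\zeta')$. So we can take $S_+=\gamma\mu_\nu$ and $S_-=\gamma\omega\mu_\nu$. ■

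In particular, $d=2r$ when $r\ge3$ divides $q-1$ and $A=\mu_r$.

### B. Analysis of Codewords of Small Weight

From now on, $r\ge3$ and $S$ is a nonzero binary codeword of weight $w=2r+\delta$. Define the Rédei polynomial of $S$ and the slope polynomial by
$$R(t,z)=\prod_{u\in S}(z-z_u(t)),\qquad L(t)=\prod_{a\in A}(t-a).$$

*Lemma 2:* There are $Q,B\in\mathbb F_q[t,z]$ with $\deg Q\le w/2$, $\deg B\le\delta$ and $B\neq0$, such that
$$R=Q^2-BL^2. \tag{5}$$

*Proof:* Let $Q$ be the polynomial part of $z^{w/2}\prod_u(1-z_u(t)/z)^{1/2}$. It is monic in $z$ and has total degree $w/2$, and $\deg_z(R-Q^2)<w/2$.

Fix $a\in A$ and put $\epsilon=t-a$. A check line $y+ax=\beta$ containing $2k>0$ points of $S$ contributes to $R$ the factor
$$\prod_u(z-\beta-\epsilon x_u)\equiv\Big((z-\beta)^k-\frac\epsilon2(z-\beta)^{k-1}\sum_ux_u\Big)^2\pmod{\epsilon^2}.$$
So $R\equiv Q_a^2\pmod{\epsilon^2}$ for a monic $Q_a$ of degree $w/2$ in $z$.

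Modulo $\epsilon^2$, the product $(Q-Q_a)(Q+Q_a)$ has $z$-degree below $w/2$. Its second factor has degree $w/2$ and leading coefficient 2, so $Q\equiv Q_a$. Thus $L^2$ divides $R-Q^2$. This difference is nonzero because $R$ is squarefree. ■

We regard $R,Q,L,B$ as forms of degrees $w,w/2,r,\delta$ on the projective $(t,z)$-plane over $K$. Let $\lambda_u$ be the line $z=z_u(t)$. A line $b$ of $\mathbb F_q^2$ is dual to a point, also denoted by $b$, through which exactly $k_b$ of the lines $\lambda_u$, $u\in S$, pass. The factors of $L$ are lines through one point, and this point lies on no $\lambda_u$.

By (5), the restriction of $B$ to each $\lambda_u$ is a square. We first treat the case in which $B$ itself is a square.

*Lemma 3:* Suppose that $B$ is a square over $K$, and that $w=2r$ or $w\le 5r/2-4$. Then $S$ lies on a conic.

*Proof:* The factors $Q\pm L\sqrt B$ of $R$ split $S$ into two sets $S_\pm$. The factors agree at each $t=a\in A$, so every check line contains equally many points of $S_+$ and $S_-$.

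If $w=2r$, the $r$ check lines through a point of either set contain exactly one point each of the other set. Thus $S_+$, $S_-$ and the $r$ check directions form a dual 3-net of order $r\le q$. By [9, Th. 5.1], if one class of a dual 3-net is collinear and its order does not exceed the characteristic, the other two classes lie on a conic.

Now let $w\le5r/2-4$, and put $f=\pm1$ on $S_\pm$. For $i<r$, the polynomial $\sum_uf(u)z_u(t)^i$ has $r$ roots, so it is zero. Since $i<q$, its coefficients give $\sum_uf(u)\phi(u)=0$ for every polynomial $\phi$ of degree below $r$. Consequently,

$(*)$ no polynomial of degree below $r$ is nonzero at exactly one point of $S$.

Put $k=\lfloor(r-1)/2\rfloor$, so that $w\le5k+1$. For $X\subseteq S$, let $\rho(X)$ be the number of independent conditions that $X$ imposes on conics. Edmonds' theorem [14] says that a finite family of vectors splits into $k$ independent sets unless some subfamily has size greater than $k$ times its rank.

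Fix $p\in S$, and apply this to the evaluation functionals of $S\setminus\{p\}$ on quadratic polynomials, modulo evaluation at $p$. A splitting would give $k$ conics that cover $S\setminus\{p\}$ and avoid $p$, contrary to $(*)$. Hence some $X\ni p$ satisfies
$$|X|-1>k(\rho(X)-1).$$
In particular, $X$ is dependent. A set of at most five points with no four collinear is independent, so the possibilities are as follows.

- If $\rho(X)=6$, then $w>5k+1$, which is false.
- If $\rho(X)=5$, a conic contains at least $4k+2\ge2r-2$ points of $S$. At most $r/2-2$ points remain. If there were any, this conic together with lines through all but one of them would contradict $(*)$. So $S$ lies on the conic.
- If $\rho(X)=4$, all but one of the points of $X$ are collinear, so a line contains $3k+1>w/2$ points of $S$. This is impossible, since these points have distinct partners off the line in any transverse check direction.
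- If $\rho(X)\le3$, then $p$ lies on a line with at least $2k+2\ge r$ points of $S$.

We may therefore assume that the last case holds for every $p$. Three such lines would contain at least $3r-3>w$ points, so two lines cover $S$. ■

*Remark 3:* The deduction from $(*)$ is a Cayley–Bacharach statement of a known kind; compare [15]. Matroid partition was used for such questions in [16].

*Lemma 4:* If $B$ is not a square over $K$, then $k_b\le\delta+2$ for every line $b$.

*Proof:* Suppose $k_b>\delta+2$. At most one factor of $L$ vanishes at the point $b$. Let $L_1$ be the product of the other factors. Then $B_1=B(L/L_1)^2$ is a form of degree $2k\le\delta+2$.

Take affine coordinates centered at $b$, and let $Y$ be the Taylor polynomial of degree $k$ of $Q/L_1$ at $b$. On each $\lambda_u$ through $b$ we have $(Q/L_1)^2=B_1$. So $Q/L_1$ restricts to a polynomial of degree at most $k$ there, which must be the restriction of $Y$. Thus $B_1-Y^2$ vanishes on more than $2k$ lines and is zero. This makes $B$ a square. ■

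When $B$ is not a square, we will find a curve of small degree that is tangent to the lines $\lambda_u$ very often. For a curve $\Gamma$ and a line $\lambda$ not contained in it, define
$$T(\lambda,\Gamma)=\sum_{b\in\lambda\cap\Gamma}\big(I_b(\lambda,\Gamma)-m_b(\Gamma)\big),$$
where $I_b$ is the intersection number and $m_b$ the multiplicity. This quantity is additive in $\Gamma$, and is zero when $\Gamma$ is a line.

The next lemma is the main step. The idea of interpolating with an extra slope variable comes from [11], [17].

*Lemma 5:* Let $\Gamma$ be an irreducible plane curve over $K$ of degree $D\ge3$, and suppose $10^8D\le w\le3q$. Then any set of at most $w$ lines $\lambda_u$ satisfies
$$\sum_uT(\lambda_u,\Gamma)\le0.4\,wD.$$

*Proof:* Write $T_u=T(\lambda_u,\Gamma)$, and suppose $\sum_uT_u>0.4wD$. Choose general coordinates over $K$. Then each line has the form $z=z_u(t)=y_u+tx_u$ and meets $\Gamma$ only at affine points, and $[K(\Gamma):K(t)]=D$. This extension is separable because $D<q$.

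The function $\xi=dz/dt=-\Gamma_t/\Gamma_z$ on $\Gamma$ has at most $D^2$ poles. Also $d\xi/dt\ne0$, since the tangent at a general point has contact of order between 2 and $D<q$.

For $G\in K(t)[z,x]$, put $\overline G=G(t,z,\xi)\in K(\Gamma)$. Say that $G$ *vanishes at* $u$ if $G(t,z_u(t),x_u)=0$. The derivation
$$\partial=\partial_t+x\,\partial_z$$
preserves this property. In the coordinates $(t,x,y)$ with $y=z-tx$, it is differentiation with respect to $t$.

*Step 1: Zeros and poles.* Let $G\in K[t,z,x]$ have degree at most $h_1$ in $(t,z)$ and at most $h_2$ in $x$. We claim that if $G$ vanishes at every $u$ in a set $U$ and $\overline G\ne0$, then
$$\sum_{u\in U}T_u\le h_1D+h_2D^2. \tag{6}$$

Consider a branch of $\Gamma$ with valuation $v$ and multiplicity $m$ that is tangent to $\lambda_u$. Put $i=v(z-z_u(t))>m$. The branch contributes $i-m$ to $T_u$. Since $m<q$, we have $v(dt)=m-1$, and hence $v(\xi-x_u)\ge i-m$. As $G$ lies in the ideal $(z-z_u(t),x-x_u)$, we get $v(\overline G)\ge i-m$.

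Each branch has only one tangent. So the left side of (6) is at most the number of zeros of $\overline G$, while the right side bounds its number of poles.

*Step 2: Two coprime interpolating polynomials.* Put $e=999$ and $g=\lfloor w/500\rfloor<q$. Since $(e+1)\binom{g+2}2>w(g+1)$, some nonzero $F$ of degree at most $g$ in $(t,z)$ and at most $e$ in $x$ vanishes at every $u$. We may take $F$ squarefree.

Write $F=CF_1$, where $C$ is the product of the irreducible factors annihilated by $\partial$. Since $g<q$, the factor $C$ is a polynomial in $x,y$ alone. Its total degree in $x,y$ is the $x$-degree of $C(x,z-tx)$, which is at most $e$.

Suppose $\overline C=0$, and put $\eta=z-t\xi$. Then $(\xi,\eta)$ maps $\Gamma$ to an irreducible curve $C_1$ of degree at most $e$. From $d\eta=-t\,d\xi$ we get $t=C_{1,x}/C_{1,y}$, so the map is birational. By the valuations in Step 1, $T_u$ is at most the multiplicity of $C_1$ at $(x_u,y_u)$. The genus formula then gives $\sum_uT_u\le w+e^2<0.4wD$, a contradiction.

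So $\overline C\neq0$. Let $U=\{u:C(x_u,y_u)\ne0\}$. Applying (6) to $C$ and the complement of $U$ gives
$$\sum_{u\in U}T_u>0.4wD-gD-eD^2>0.39\,wD. \tag{7}$$
Both $F_1$ and $F_2=\partial F_1$ vanish on $U$. They are coprime, because a common irreducible factor would divide its own derivative and so be annihilated by $\partial$.

*Step 3: Forced vanishing along $\Gamma$.* Put $h=\lfloor w/10\rfloor$ and $s=\lceil w/(10D)\rceil<q$. In $K(t)[z,x]$ define the ideals
$$J_i=\{G:\overline{\partial^jG}=0\text{ for }0\le j<i\}.$$
The derivation $\partial$ does not raise the degree in $(t,z)$, and raises the degree in $x$ by at most one. Moreover,
$$h+2g+(2e+1+s)D<0.39w.$$
Hence (6) and (7) imply:

$(**)$ if $G\in K[t,z,x]$ vanishes on $U$, and has degree at most $h+2g$ in $(t,z)$ and at most $2e+1$ in $x$, then $G\in J_s$.

In particular, $F_1,F_2\in J_s$.

Next we compute the codimension of $J_s$. The polynomial $G_0=\Gamma_t+x\Gamma_z$ satisfies $\overline{G_0}=0$ and $\overline{\partial G_0}=-\Gamma_z\,d\xi/dt\ne0$. For $i<s$, the map $G\mapsto\overline{\partial^iG}$ is a module homomorphism $J_i\to K(\Gamma)$ with kernel $J_{i+1}$. It sends $G_0^i$ to $i!\,(\overline{\partial G_0})^i\ne0$, so it is onto. Thus $J_s$ has codimension $sD$ over $K(t)$.

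*Step 4: A dimension count.* Let $V\subset K(t)[z,x]$ be the space of polynomials of degree at most $2g$ in $z$ and at most $2e+1$ in $x$. Let $M$ be its dimension over $K(t)$.

The space $V$ maps onto $K(t)[z,x]/(F_1,F_2)$. Indeed, the closures of the two coprime curves in $\mathbb P^1\times\mathbb P^1$ meet in a finite scheme. After twisting by $\mathcal O(2g,2e+1)$, all line bundles in its Koszul resolution have nonnegative bidegree. They have no higher cohomology, so restriction to the scheme is surjective.

The ideal $J_1$ is maximal with residue degree $D>1$, and $J_1^s\subseteq J_s$. So $J_s$ is comaximal with the ideals of the $K(t)$-rational points $(z_u(t),x_u)$. By the Chinese remainder theorem, the elements of $V\cap J_s$ that vanish on $U$ form a space $V_0$ of dimension $M-|U|-sD$.

Now consider the elements of $V$ that vanish on $U$ and whose coefficients are polynomials in $t$ of degree at most $h$. Counting equations, they form a $K$-space of dimension at least
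$$M(h+1)-|U|(h+2g+1).$$
By $(**)$, this space lies in $V_0$. Since $V_0$ projects injectively onto $\dim V_0$ of its coordinates, the same $K$-dimension is at most $(M-|U|-sD)(h+1)$. Therefore
$$\frac{w^2}{100}\le sD(h+1)\le2g|U|\le\frac{w^2}{250},$$
a contradiction. ■

*Theorem 2:* For $r\ge3$, every binary codeword of weight $w\le(2+10^{-8})r$ lies on a conic.

*Proof:* We have $\delta\le10^{-8}w$ and $w\le3q$. Either $\delta=0$, or $r\ge2\cdot10^8$ and then $w\le5r/2-4$. So Lemma 3 applies if $B$ is a square.

Otherwise, let $B_0$ be the product of the irreducible factors of odd multiplicity in $B$. Its degree $D$ is even, with $2\le D\le\delta$. At least $w-\delta$ of the lines $\lambda_u$ do not divide $B$, and all their intersection numbers with $B_0$ are even. Let $T$ be the sum of $T(\lambda_u,B_0)$ over these lines.

At a smooth point of $B_0$ on such a line, $I_b-1\ge I_b/2$. Writing $m_b=m_b(B_0)$, we obtain from Bézout's theorem
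$$2T\ge(w-\delta)D-\sum_{b\text{ singular}}m_bk_b. \tag{8}$$
A reduced curve satisfies $\sum_bm_b(m_b-1)\le D(D-1)$. Over the singular points, therefore, $\sum m_b\le D^2$ and $\sum m_b^2\le2D^2$.

By Lemma 4, $E(\tau)=0$ for $\tau\ge\delta$. So (3) gives
$$\sum_b(k_b-10004)_+^2=2\int_{10^4}^\infty E(\tau)\,d\tau\le2w\delta+8\cdot10^{-4}w^2\le8.1\cdot10^{-4}w^2.$$
By the Cauchy–Schwarz inequality, the sum in (8) is at most
$$10004D^2+\sqrt{16.2\cdot10^{-4}}\,wD\le0.041\,wD.$$
Hence $T\ge0.479\,wD$.

We now bound $T$ one component at a time. Lines contribute nothing. A component of degree $D'\ge3$ contributes at most $0.4wD'$ by Lemma 5. So $B_0$ has an irreducible conic component.

Two distinct irreducible conics have at most four common tangents. All the conic components together therefore contribute at most $w+D^2/2$. It follows that
$$0.479\,wD\le w+D^2/2+0.4w(D-2).$$
Since $D\le10^{-8}w$, this forces $D<3$. Thus $B_0$ is an irreducible conic.

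If some $\lambda_u$ divided $B$, its square would divide $B$. By (5), it would also divide $Q$, and its square would divide $R$, which is impossible. Hence every $\lambda_u$ is tangent to $B_0$, and $S$ lies on the dual conic. ■

### C. Exact Values of the Minimum Distance and the Spark

*Lemma 6:* If a nonzero codeword $S$ lies on a conic, then $w\ge2\nu(A)$.

*Proof:* We may take the conic to be defined over $\mathbb F_q$. The set $S$ is not collinear. After an affine change of coordinates over $K$, the conic is therefore a parabola, two parallel lines, $XY=0$ or $XY=1$.

In the first two cases, choose two check directions other than that of the axis or of the parallel lines. Passing to the partner in one direction and then in the other translates the parameter on each component by a nonzero amount. So $q$ divides $w$. Since $w$ is even, $w\ge2q\ge2\nu(A)$.

In the last two cases, no check direction is parallel to an axis, since otherwise some point would have no partner. The check lines of slope $a$ are thus $X+\theta_aY=\text{const}$, where $\theta_a\in K^*$ is a Möbius function of $a$. Let $\mu_N$ be the group generated by the ratios $\theta_a/\theta_{a'}$.

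Multiplication by $\theta_a/\theta_{a'}$ corresponds to the unique Möbius transformation that fixes both points at infinity of the conic and sends $a'$ to $a$. By uniqueness it is Galois invariant, so it is defined over $\mathbb F_q$. Hence $\nu(A)\le N$.

On $XY=0$, the origin is not in $S$, and partners are $(X,0)$ and $(0,X/\theta_a)$. So $S$ contains a $\mu_N$-orbit on each axis, and $w\ge2N$.

On $XY=1$, partners have first coordinates $X$ and $\theta_a/X$, so the first coordinates form a union of cosets of $\mu_N$. Suppose they formed a single coset $X_0\mu_N$. No point is its own partner, so every $\theta_a/X_0^2$ would be a nonsquare in $\mu_N$. The ratios would then be squares and could not generate $\mu_N$. Again $w\ge2N$. ■

*Theorem 3:* For $3\le r\le q$ and every set $A$ of $r$ slopes, either
$$d=spark(H)=2\nu(A),$$
or $d>(2+10^{-8})r$. In particular, the conditions $d=2r$, $spark(H)=2r$ and $\nu(A)=r$ are equivalent.

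*Proof:* Theorem 1, inequality (1) and Lemma 1 give
$$2r\le d\le spark(H)\le2\nu(A).$$
If $d\le(2+10^{-8})r$, then Theorem 2 and Lemma 6 give $d\ge2\nu(A)$. ■

When $r$ is close to $q$, inequality (4) gives exact values over a wider range.

*Theorem 4:* If $299q/300\le r\le q-1$, then for every set $A$ of $r$ slopes,
$$d=spark(H)=2q-2.$$

*Proof:* By (2), $\nu(A)=q-1$. It remains to exclude a nonzero codeword of weight $w\le2q-4$. Put $\kappa=q-r$, so that $\delta\le2\kappa-4$.

By Lemma 6, such a codeword does not lie on a conic. Since $w\le5r/2-4$, Lemmas 3 and 4 give $k_b\le\delta+2$ for every line $b$.

Put $\Sigma=\sum_b(k_b-2)_+$. By (4) and the Cauchy–Schwarz inequality, $\sum_aN_a\ge r^2$. So the check lines contribute $rw-2\sum_aN_a\le r\delta$ to $\Sigma$. Each of the other $\kappa+1$ directions contributes at most $w$. Thus $\Sigma\le2\kappa w\le4\kappa q$.

Using $E(\tau)\le\Sigma$ together with (3), we find
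$$\sum_b(k_b-4)_+^2=2\int_0^\delta E(\tau)\,d\tau\le2w\delta+8w\sqrt\Sigma.$$
Counting pairs and incidences gives $\sum_bk_b(k_b-2)=w(w-q-2)$. Since $k(k-2)\le(k-4)_+^2+6(k-2)_+$, we obtain
$$w-q-2\le2\delta+16\sqrt{\kappa q}+12\kappa.$$
Substituting $w=2q-2\kappa+\delta$ yields $q\le16\kappa+16\sqrt{\kappa q}$. For $\kappa\le q/300$, the right side is below $0.98q$, a contradiction. ■

We finish with the two families of [1].

*Theorem 5:* Let $r\ge6$ and $A=A_P$ or $A=A_I$. Then
$$spark(H)\ge d\ge\min\{2q-2,\ (2+10^{-8})r\}.$$
In particular, $d\ge2r+2$ if $r\le q-2$.

*Proof:* By Theorem 3, it suffices to show that $\nu=\nu(A)<q-1$ implies $2\nu\ge3r-5$. Suppose not, and put $\sigma=\nu-r+1$. Then $3(\sigma+1)\le\nu$, and (2) gives $\nu+\sigma<q$.

The cycle containing $A$ is the zero set of a binary form $\Phi=l_1^\nu-l_2^\nu$, where the linear forms $l_1,l_2$ vanish at the two fixed points. Let $\psi(t)=t+1$ for $A_P$, and $\psi(t)=2t$ for $A_I$. The form $\Phi\circ\psi=l_3^\nu-l_4^\nu$ shares at least $r-1$ zeros with $\Phi$. Hence there are nonzero forms $U_1,U_2$ of degree $\sigma$ with
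$$(l_1^\nu-l_2^\nu)U_1=(l_3^\nu-l_4^\nu)U_2. \tag{9}$$

The pair of fixed points is not invariant under $\psi$. Indeed, translation has no invariant pair. The only invariant pair of doubling is $\{0,\infty\}$, and $0$ lies in the cycle. So we may assume that $l_1$ is proportional to none of $l_2,l_3,l_4$.

Let $\partial_i$ be a nonzero directional derivative that annihilates $l_i$. The operator $(\partial_2\partial_3\partial_4)^{\sigma+1}$ annihilates the three terms of (9) other than $l_1^\nu U_1$. The multiplicity of $l_1$ in that term lies between $\nu$ and $q-1$, so each of the $3(\sigma+1)\le\nu$ derivatives lowers it by exactly one. The result is nonzero, contradicting (9). ■

*Example 1:* Over $\mathbb F_{11}$, the map $t\mapsto(7t+1)/(t+3)$ has the cycle $(0,4,1,2,3)$. So $d=spark(H)=10$ for the proper code with $(r,q)=(5,11)$, and the condition $r\ge6$ in Theorem 5 is needed.

*Example 2:* Over $\mathbb F_{13}$, the map $t\mapsto(6t+2)/(t+1)$ has the cycle $(0,2,9,3,5,1,4)$. So $d=spark(H)=14$ for the proper code with $(r,q)=(6,13)$, and the bound $2r+2$ is attained.

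## IV. Conclusions

This paper has compared the two spark bounds of Liu and Xia for all array codes. The minimum distance is always at least $2r$. For $r\ge3$, equality holds exactly when the slopes form a Möbius cycle. Whenever the distance is at most $(2+10^{-8})r$, it coincides with the spark and equals $2\nu(A)$.

The constant $10^{-8}$ has not been optimized, and it improves on $2r+2$ only for very large $r$. Adding a conic codeword for $r-1$ slopes to a translate in a further direction gives weights up to $4r-4$. This suggests that the factor in Theorem 2 can be raised almost to 4, which we have not proved.
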